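# Counting the Probes: A Direct Proof That HyMAB Converges to Optimal Throughput in Static Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— HyMAB is a bandit strategy that learns which of several candidate multipaths is best, and at what rate to use it. Henri, Vlachou, and Thiran proved that it converges to the best throughput among the candidates for every exponent $\lambda>0$ of its probing probability. We give a simpler proof in the same setting: one saturated flow, a static network, and bounded measurements whose averages converge to the true rates. The proof rests on two inequalities. The first counts probes and shows that the probe count of the selected multipath tends to infinity. The second transfers this limit to all multipaths. The argument needs no auxiliary counter, no waiting times, and no contradiction.**

***Index Terms*— Multi-armed bandit, costly probing, hybrid networks, almost-sure convergence.**

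## I. Introduction

In a network that combines WiFi and power-line links, a source can split its traffic over a set of paths, called a *multipath*. The rate that a multipath supports is learned from noisy probes, and each probe lowers the throughput while it lasts. HyMAB, due to Henri, Vlachou, and Thiran [1], treats the candidate multipaths as the arms of a multi-armed bandit (MAB). At each trial, it selects an arm by the UCB1 rule [2]. If this arm has been probed $n$ times, HyMAB probes it again with probability $n^{-\lambda}$, and otherwise exploits the arm with the best estimate.

The main theorem of [1] states that, for a single flow under static conditions, this strategy converges to optimal throughput for every $\lambda>0$. One must show that every arm is probed infinitely often, which raises two challenges:

Challenge 1: *Selection does not imply probing*, and the probing probability decreases;

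Challenge 2: *Arms compete for selection*, so one of them might be starved.

The proof in [1] fixes an arm and rules out its starvation. It then deduces that the probing probability vanishes. We proceed in the opposite order. One inequality shows that the probing probability of the *selected* arm vanishes, whatever the selection rule. Under UCB1, a second inequality then forces the probe counts of all arms to infinity.

Section II sets out the model and the strategy. Section III states the theorem and compares the two proofs. Earlier work is covered in Section IV, and Section V concludes. The complete proofs are in the Appendix.

A numerical example conveys the idea. Take five arms and $\lambda=2$, and consider the trials whose selected arm has been probed exactly ten times. Each is a probe with probability $1/100$. At most five of them can be probes, because an arm has only one eleventh probe. The entire run therefore contains, in expectation, at most 500 such trials. The same reasoning applies to every other count, so each count eventually stops occurring.

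## II. Learning the Rate of a Multipath

We recall the parts of [1] that the theorem involves.

### A. Measurement Model

A single saturated flow has a finite set $\mathcal S$ of $N$ candidate multipaths. Each $\mathcal P\in\mathcal S$ has an unknown optimal rate vector $\boldsymbol x^{\rm opt}_{\mathcal P}$. The optimal throughput is
$$r^*=\max_{\mathcal P\in\mathcal S}\|\boldsymbol x^{\rm opt}_{\mathcal P}\|_1 .$$
A multipath that attains this maximum is called *best*. There may be several.

The $n$-th probe of $\mathcal P$ returns a vector $\boldsymbol x_{\mathcal P,n}$, scaled as in [1] so that $\|\boldsymbol x_{\mathcal P,n}\|_1\le1$. We write $\overline{\boldsymbol x}_{\mathcal P,n}$ for the average of the first $n$ such vectors. Static conditions enter only through the property that, almost surely,
$$\lim_{n\to\infty}\overline{\boldsymbol x}_{\mathcal P,n}=\boldsymbol x^{\rm opt}_{\mathcal P}\quad\text{for all }\mathcal P\in\mathcal S. \tag{1}$$
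When the measurements of each arm are i.i.d. with mean $\boldsymbol x^{\rm opt}_{\mathcal P}$, this is the strong law of large numbers, which [1] invokes for the same purpose. Property (1) concerns the measurement sequences alone. It says nothing about how many of their terms the strategy observes.

### B. The HyMAB Strategy

Let $n_{\mathcal P}(t)$ be the number of probes of $\mathcal P$ in the first $t$ trials. At the start of a trial $t>N$, the estimated rate of $\mathcal P$ is
$$\hat r_{\mathcal P}(t)=\|\overline{\boldsymbol x}_{\mathcal P,n_{\mathcal P}(t-1)}\|_1\in[0,1].$$

---

**Algorithm 1** HyMAB [1]

Trials $1,\dots,N$ probe each arm once. Each trial $t>N$ has two stages, with ties broken arbitrarily.

*Stage 1.* Select an arm $\mathcal P_t$ with the largest index
$$V_{\mathcal P}(t)=\hat r_{\mathcal P}(t)+\sqrt{\frac{2\ln(t-1)}{n_{\mathcal P}(t-1)}}. \tag{2}$$

*Stage 2.* Let $\epsilon_{\mathcal P}(t)=n_{\mathcal P}(t-1)^{-\lambda}$. Toss a fresh coin, and probe $\mathcal P_t$ with probability $\epsilon_{\mathcal P_t}(t)$. Otherwise, exploit an arm $\mathcal P_t^*$ with the largest estimate $\hat r_{\mathcal P}(t)$, by sending at its averaged rate vector.

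---

We denote by $r(t)$ the total rate sent in trial $t$. It equals $\hat r_{\mathcal P_t^*}(t)$ in an exploitation trial. In a probing trial it may take any value in $[0,1]$.

## III. Convergence Under Static Conditions

We first introduce the quantity that drives the proof. We then state the theorem and discuss what has been simplified.

### A. Towards a Direct Proof

Define the *level* of a trial $t>N$ as the probe count of its selected arm,
$$s_t=n_{\mathcal P_t}(t-1)\ge1 .$$
Let $I_t=1$ if trial $t$ is a probe, and $I_t=0$ otherwise. By Stage 2,
$$\mathbb E[I_t\mid s_t]=s_t^{-\lambda}. \tag{3}$$
The level need not be monotone, since the selected arm changes. However, at most $N$ probes take place at any one level. Together with (3), this gives $s_t\to\infty$ and settles Challenge 1. Late in the run, an arm with a large count can have the largest index only if all counts are large. This settles Challenge 2.

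### B. Optimal Throughput With a Single Flow

Theorem 1 of [1] is stated in words. Parts (i) and (ii) below are the conclusions drawn in its proof, and part (iii) expresses them in terms of the rate sent.

*Theorem 1 (Henri, Vlachou, and Thiran):* In the model of Section II, the following hold for every $\lambda>0$ as $t\to\infty$.

(i) Almost surely, every $\mathcal P\in\mathcal S$ satisfies $n_{\mathcal P}(t)\to\infty$, $\epsilon_{\mathcal P}(t)\to0$, and $\overline{\boldsymbol x}_{\mathcal P,n_{\mathcal P}(t)}\to\boldsymbol x^{\rm opt}_{\mathcal P}$.

(ii) Almost surely, $\mathcal P_t^*$ is a best multipath for all large $t$, and $\hat r_{\mathcal P_t^*}(t)\to r^*$.

(iii) $\mathbb E|r(t)-r^*|\to0$.

*Proof:* See the Appendix. ■

Probing never stops, so $r(t)$ itself need not converge almost surely. Its time average does. This is not proved separately in [1], but it is another natural reading of the theorem, so we include it.

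*Corollary 1:* Under the same assumptions, $\frac1T\sum_{t=1}^T r(t)\to r^*$ almost surely.

*Proof:* See the Appendix. ■

### C. Comparison With the Original Proof

The proof in [1] is already short. It obtains $n_{\mathcal P}(t)\to\infty$ in four steps:

1. It uses a second counter $T_{\mathcal P}(t)$, the number of selections of $\mathcal P$.
2. It argues that $T_{\mathcal P}$ is almost surely unbounded if and only if $n_{\mathcal P}$ is.
3. It supposes that some $T_{\mathcal P_0}$ is bounded with positive probability. On that event, it finds at each late trial a rival arm with unbounded counters.
4. It compares the indices of $\mathcal P_0$ and the rival to reach a contradiction.

Step 2 is justified in [1] by the positivity of the probing probability. The step is correct, but positivity alone is not enough: independent coins with summable success probabilities may all fail. A full justification uses the fact that the probability stays constant between two probes of an arm, together with a waiting-time argument along the random trials at which that arm is selected.

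Our proof replaces Steps 1–3 by the single line (4), which applies (3) at deterministic times only. We keep the index comparison of Step 4. It becomes the inequality (5), which holds on every sample path and gives the limit directly.

### D. Discussion on the Assumptions

Theorem 1 keeps its proof if $n^{-\lambda}$ is replaced by any $f(n)\in(0,1]$ that tends to zero, and $2\ln(t-1)$ by any positive function that tends to infinity. Indeed, (4) then shows that $\sum_t f(s_t)s_t^{-2}$ is almost surely finite. Each occurrence of level $m$ adds $f(m)m^{-2}>0$ to this sum, so each level occurs finitely often.

The results also cover the rate *received*. Suppose that, when $\mathcal P$ is exploited, this rate is a $[0,1]$-valued function of the vector sent, continuous at $\boldsymbol x^{\rm opt}_{\mathcal P}$ and equal to $\|\boldsymbol x^{\rm opt}_{\mathcal P}\|_1$ there. By (i) and (ii), the rate received under exploitation tends to $r^*$ almost surely. The proofs of (iii) and Corollary 1 then apply with this rate in place of $\hat r_{\mathcal P_t^*}(t)$.

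## IV. Related Work

*HyMAB:* The strategy and the theorem are from [1], which contains the only earlier proof that we know. We take from it the index comparison and the passage from infinite probing to optimal throughput. The index (2) is due to Auer et al. [2].

*Infinite Exploration:* The plan of sampling every arm infinitely often, while exploring ever more rarely, goes back to Robbins [3]. Singh et al. [4] and May et al. [5] prove infinite exploration for randomized policies with the conditional Borel–Cantelli lemma, which we do not need. Cowan and Katehakis [6] analyze index policies along sample paths when every play reveals a reward. They observe that convergence of the sample means can replace independence, as it does in (1).

*Random Feedback:* The ingredients of (4) are standard. Summing over observation counts instead of time is routine in regret analysis [7]. Exchanging an observation indicator with its conditional probability is used, for example, by Liu et al. [8] for probabilistically triggered arms. Deducing that a series converges from its finite mean is the argument behind the first Borel–Cantelli lemma. Our contribution is to apply these devices to the level $s_t$, which removes the starvation argument from the analysis of HyMAB.

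## V. Conclusion and Discussion

We have derived the convergence of HyMAB, for one flow under static conditions, from one inequality per stage. Stage 2 alone drives the probe count of the selected arm to infinity, and Stage 1 makes every other count follow. Like the original theorem, the result is asymptotic and relative to the candidate set $\mathcal S$. It does not cover the variants of [1] for changing networks.

## Appendix

*Proof of Theorem 1:* We show that $s_t\to\infty$, transfer this limit to every arm, and apply (1).

A probe increases the count of its arm, so each arm is probed at most once at each level. Hence at most $N$ probes have level $m$, for each $m\ge1$. Applying (3) term by term to series of nonnegative terms, we get
$$\mathbb E\sum_{t>N}s_t^{-\lambda-2}\;=\;\mathbb E\sum_{t>N}I_t\,s_t^{-2}\;\le\;N\sum_{m\ge1}m^{-2}\;<\;\infty. \tag{4}$$
Almost surely, the series on the left converges, so its terms tend to zero. That is, $s_t\to\infty$.

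Let $\mathcal P\in\mathcal S$ and $t>N+1$. Stage 1 gives $V_{\mathcal P}(t)\le V_{\mathcal P_t}(t)$, and the two estimated rates differ by at most $1$. Dividing by $\sqrt{2\ln(t-1)}$ yields
$$\frac1{\sqrt{n_{\mathcal P}(t-1)}}\;\le\;\frac1{\sqrt{s_t}}+\frac1{\sqrt{2\ln(t-1)}}. \tag{5}$$
The right-hand side tends to zero almost surely. Thus $n_{\mathcal P}(t)\to\infty$ and $\epsilon_{\mathcal P}(t)\to0$, and (1) completes (i).

By (i), each of the finitely many estimates $\hat r_{\mathcal P}(t)$ tends almost surely to $\|\boldsymbol x^{\rm opt}_{\mathcal P}\|_1$. Their maximum therefore tends to $r^*$, and is eventually attained only by best multipaths. This is (ii).

Finally, let $e_t=|\hat r_{\mathcal P_t^*}(t)-r^*|$. All rates lie in $[0,1]$, so for $t>N$,
$$|r(t)-r^*|\le I_t+e_t. \tag{6}$$
By (3), the right-hand side has mean $\mathbb E[s_t^{-\lambda}+e_t]$, which tends to zero by bounded convergence. This is (iii). ■

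*Proof of Corollary 1:* For $t>N$, the two cases $s_t\le\sqrt t$ and $s_t>\sqrt t$ give
$$s_t^{-\lambda}/t\le s_t^{-\lambda-2}+t^{-1-\lambda/2}.$$
By (3) and (4), the series $\sum_{t>N}I_t/t$ therefore has finite mean, and it converges almost surely. For $N\le K<T$, (6) gives
$$\frac1T\sum_{t=1}^T|r(t)-r^*|\;\le\;\frac KT+\sum_{t>K}\frac{I_t}{t}+\sup_{t>K}e_t .$$
Let $T\to\infty$ and then $K\to\infty$. Since $e_t\to0$ almost surely by (ii), all three terms vanish almost surely. ■

## References

[1] S. Henri, C. Vlachou, and P. Thiran, "Multi-armed bandit in action: Optimizing performance in dynamic hybrid networks," *IEEE/ACM Trans. Netw.*, 2018, doi: 10.1109/TNET.2018.2856302.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Mach. Learn.*, vol. 47, nos. 2–3, pp. 235–256, 2002.

[3] H. Robbins, "Some aspects of the sequential design of experiments," *Bull. Amer. Math. Soc.*, vol. 58, no. 5, pp. 527–535, 1952.

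[4] S. Singh, T. Jaakkola, M. L. Littman, and C. Szepesvári, "Convergence results for single-step on-policy reinforcement-learning algorithms," *Mach. Learn.*, vol. 38, pp. 287–308, 2000.

[5] B. C. May, N. Korda, A. Lee, and D. S. Leslie, "Optimistic Bayesian sampling in contextual-bandit problems," *J. Mach. Learn. Res.*, vol. 13, pp. 2069–2106, 2012.

[6] W. Cowan and M. N. Katehakis. (2015). "Minimal-exploration allocation policies: Asymptotic, almost sure, arbitrarily slow growing regret." [Online]. Available: https://arxiv.org/abs/1505.02865

[7] S. Bubeck and N. Cesa-Bianchi. (2012). "Regret analysis of stochastic and nonstochastic multi-armed bandit problems." [Online]. Available: https://arxiv.org/abs/1204.5721

[8] X. Liu *et al.*, "Contextual combinatorial bandits with probabilistically triggered arms," in *Proc. ICML*, 2023.
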